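# How Much of an Endpoint Coupling Can Edit Ordering Always Preserve?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph flow matching pools conditional edit sequences into one Markov process, and pooling can detach a source graph from its prescribed target. Li, Zhu and Song showed that nothing is lost exactly when routes to different targets are disjoint. We determine how much can be lost under the best edit order when such routes need not exist. Suppose that every pair requires at least $K$ edits and that the endpoint graphs, viewed as edge sets, have VC dimension at most $d\le K$. Then some ordering of the required edits has paired error within $O\big(\frac dK\log\frac{eK}{d}\big)$ of the Poisson clock floor. For one-to-one pairings the bound is $O(d/K)$. Both rates are optimal, so repeated targets cost a logarithmic factor. The bounds hold for any number of pairs, any weights and graphs of any size. One ordering serves all clock budgets, and it needs no spare edge capacity.

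## 1 Introduction

Discrete flow models generate a graph through local changes whose rates are learned from conditional paths (Gat et al., 2024; Qin et al., 2025). In a paired task, each source should end at its own target. A sampler that sees only the current graph and time can reproduce every marginal and still mix up the pairs. One remedy is to give the sampler its source as an additional input (De Bortoli et al., 2023).

Li, Zhu and Song (2026) proposed changing only the order of the required edits. They proved that the Markov projection attains the least possible paired error exactly when routes to different targets share no state. They also showed that a tight edge capacity can destroy almost the whole coupling. Their integer program tests for exact recovery, and their swap procedure finds a local minimum of a conflict count. Neither guarantees a small error for a given class of endpoints.

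The underlying problem is to join prescribed pairs of hypercube vertices by disjoint shortest paths. Gonzalez and Serena (2001, 2004) proved this NP-complete at distance three and gave algorithms for certain pairs at maximal distance. With paths of any length, the $n$-cube is $\lfloor(n+1)/2\rfloor$-linked for $n\ne3$ (see Bui et al., 2020). Lehman and Ron (2001) route matched families of any size between two levels, but may change the pairing. Briët et al. (2012) constructed directed instances in which only a vanishing fraction of the pairs can be routed edge-disjointly. We ask: *which property of the endpoint graphs guarantees that edit ordering preserves almost all of a coupling, however many pairs it contains?*

We show that the ratio of VC dimension to edit length governs the worst case. A first indication comes from Haussler, Littlestone and Warmuth (1994): a family of VC dimension $d$ induces a hypercube subgraph of average degree at most $2d$. On average, therefore, other endpoints block only $O(d)$ of the possible first edits. The difficulty is to control entire routes when their number is unbounded. We do this by running a PAC learner on part of the current graph and ordering edits relative to its prediction. This extends the add-first rule of Li et al., which orders edits relative to the empty graph.

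**Contributions.**

- We construct edit orders with excess paired error $O\big(\frac dK\log\frac{eK}d\big)$, and $O(d/K)$ when targets are distinct. No intermediate graph has more edges than the larger of its two endpoints (Theorem 2.2).
- We prove matching lower bounds for all $3\le d\le K$. They hold even without graph constraints (Theorem 2.9).
- For distinct terminals, we show that all but an $O(d/K)$ fraction of the prescribed pairs can be joined by vertex-disjoint shortest hypercube paths. This fraction is also optimal (Corollary 2.7).

## 2 Method

### 2.1 Paired editing and endpoint dimension

We use the model of Li et al. (2026). A graph is a subset of a finite edge set $E$. The coupling is
$$\pi=\sum_{i=1}^m p_i\,\delta_{(s_i,y_i)},\qquad (S,Y)\sim\pi,$$
with distinct sources $s_i$. Targets may repeat, and a source may be the target of another pair. The pairing is *one-to-one* if its targets are distinct.

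Write $D_i=s_i\setminus y_i$, $I_i=y_i\setminus s_i$, $\Delta_i=D_i\cup I_i$ and $K_i=|\Delta_i|$. A *route* $s_i=x_{i,0},\dots,x_{i,K_i}=y_i$ toggles each edge of $\Delta_i$ once. A *schedule* $\gamma$ selects one route per pair.

We work in cumulative clock time $u\in[0,B]$, so the clock $N_u$ is a unit-rate Poisson process independent of $(S,Y)$. Given $S=s_i$, the *teacher* is at $x_{i,\min(N_u,K_i)}$. Its next action is the next edit of the route, or the null action once the route is complete. The *projection* starts at $S$. At a clock event at time $u$ in state $x$, it samples from the law of the teacher's next action given that the teacher is at $x$ at time $u$.

The two processes have the same one-time marginals (Li et al., Section 2.2). Consequently they have the same *fluxes*: the expected number of jumps $x\to x'$ in any time interval is equal for both.

The clock floor and the excess paired error are
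$$\varepsilon_B=\sum_i p_i\,\mathbb P(N_B<K_i),\qquad 
\operatorname{Exc}_B(\gamma)=\mathbb P(X_B^{\rm proj}\ne Y)-\varepsilon_B\ \ge 0 .$$

Let $\mathcal F$ be the family of all sources and targets. It *shatters* $J\subseteq E$ if $\{z\cap J:z\in\mathcal F\}=2^J$. Its *VC dimension* is the largest size of a shattered set. For integers $1\le d\le K$, we call $\pi$ a *$(d,K)$-pairing* if $\mathcal F$ has VC dimension at most $d$ and every $K_i\ge K$. All implied constants are absolute unless stated otherwise.

### 2.2 Coupling loss under Markov projection

We bound the excess by labelling states with targets and counting wrongly labelled visits. Separate early and late labellings allow one graph to serve as both a source and a target.

**Lemma 2.1 (Labelling bound).** *Let $\gamma$ be a schedule with all $K_i\ge K\ge1$, and let $\chi_0,\chi_1$ map states to targets. Put*
$$\Lambda_0=\sum_i p_i\,\#\{j<K_i:\chi_0(x_{i,j})\ne y_i\},\qquad
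\Lambda_1=\sum_i p_i\,\#\{j>0:\chi_1(x_{i,j})\ne y_i\}.$$
*Then $\operatorname{Exc}_B(\gamma)\le2\Lambda_0+2\Lambda_1+8/K$ for every $B>0$.*

*Proof.* Call $u<K/2$ phase $0$ and $u\ge K/2$ phase $1$. For a trajectory $X$, let $\ell_u=\chi_b(X_u)$ in phase $b$, and let $V$ count the changes of $\ell_u$ on $(0,B]$. Set
$$\Phi=\mathbf 1\{\ell_0\ne Y\}+V+\mathbf 1\{\ell_B\ne X_B\}.$$
Then $\mathbf 1\{X_B\ne Y\}\le\Phi$. Since $Y$ is a function of $X_0$, marginals and fluxes determine $\mathbb E\Phi$. We may therefore compute it for the teacher.

We have $\mathbf 1\{\ell_B\ne X_B\}\le\mathbf 1\{X_B\ne Y\}+\mathbf 1\{\ell_B\ne Y\}$. Thus $\Phi-\mathbf 1\{X_B\ne Y\}$ is at most the number of changes in the label sequence $Y,\ell_0,\dots,\ell_B,Y$. The teacher occupies each (phase, position) pair during at most one time interval. The number of changes is hence at most twice the number of occupied pairs with a wrong label.

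The sums $\Lambda_0,\Lambda_1$ cover all pairs except $(0,K_i)$ and $(1,0)$. The first is occupied with probability at most $\mathbb P(N_{K/2}\ge K)\le2/K$, by Chebyshev's inequality. The second is occupied with probability at most $e^{-K/2}\le 2/K$. Finally, the teacher has $\mathbb P(X_B\ne Y)=\varepsilon_B$. ∎

### 2.3 Learner-guided edit scheduling

**Theorem 2.2 (Recovery from endpoint dimension).** *Every $(d,K)$-pairing has a schedule $\gamma$ with $|x_{i,j}|\le\max\{|s_i|,|y_i|\}$ for all $i,j$ and*
$$\sup_{B>0}\operatorname{Exc}_B(\gamma)=O\!\left(\frac dK\ln\frac{eK}{d}\right).$$
*If the pairing is one-to-one, the bound improves to $O(d/K)$. The schedule is legal under every edge capacity that admits the endpoints.*

We construct a random schedule and prove the theorem after four lemmas. We may assume that $K/d$ exceeds a large absolute constant, since otherwise delete-first routes and the bound $\operatorname{Exc}_B\le1$ suffice. Set
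$$\eta=10^{-5},\qquad \lambda=\ln(K/d),\qquad k_i=\lfloor K_i/5\rfloor,\qquad a_i=\lfloor K_i/500\rfloor .$$
Let $\sigma=0$ if the pairing is one-to-one, and $\sigma=\lambda$ otherwise. Then
$$1\le\lambda\le\eta K,\qquad 3\eta K_i\le a_i,\qquad 100a_i\le k_i. \tag{1}$$

**Residuals.** We use the following form of the optimal PAC bound (Hanneke, 2016, Theorem 2 and its proof).

> There is an absolute constant $c_0$ such that every class $\mathcal F\subseteq2^E$ of VC dimension at most $d$, where $d\ge1$, has a deterministic map $\operatorname{Learn}$ from labelled samples to subsets of $E$ with the following property. For every distribution $\mu$ on $E$, every $z\in\mathcal F$, every sample size $\nu\ge1$ and every $v>0$, a sample $P\sim\mu^\nu$ satisfies $\mu\big(z\triangle\operatorname{Learn}(P,z|_P)\big)\le c_0(d+v)/\nu$ with probability at least $1-e^{-v}$.

Extend $\operatorname{Learn}$ arbitrarily to samples inconsistent with $\mathcal F$. Add unused edges so that $|E|\ge2\max_iK_i$, and take $\nu=\lceil\eta|E|/4\rceil\le\eta|E|/2$. In set operations we identify a sample with the set of its entries. The *residual* of a graph $x$ is
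$$W_P(x)=x\triangle\operatorname{Learn}(P,x|_P).$$
Edits outside the sample leave the prediction unchanged, so
$$W_P(x\triangle J)=W_P(x)\triangle J\qquad\text{whenever }J\cap P=\varnothing. \tag{2}$$
If the entries of $P$ are independent and uniform on a nonempty $E'\subseteq E$, then with $c_1=4c_0/\eta$,
$$\mathbb P\big(|W_P(z)\cap E'|>c_1(d+v)\big)\le e^{-v}\qquad(z\in\mathcal F,\ v>0). \tag{3}$$

Draw independent uniform samples $P,Q_1,Q_2,\ldots\in E^\nu$, shared by all pairs. Call pair $i$ *good* if both conditions below hold, and *bad* otherwise.

- **(G1)** The residuals $W_P(s_i)$ and $W_P(y_i)$ each have size at most $\eta K_i/\lambda$, and $|P\cap\Delta_i|\le\eta K_i$.
- **(G2)** Some $Q_g$ with $g\le e^{2\eta K_i}$ avoids $\Delta_i$ and satisfies $|W_{Q_g}(s_i)\setminus\Delta_i|\le K_i$.

**Lemma 2.3 (Bad pairs are rare).** *Pair $i$ is bad with probability $O(K_i^{-2})$. Moreover, $\mathbb E|W_P(z)|=O(d)$ for every $z\in\mathcal F$.*

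*Proof.* Integrating (3) gives the expectation bound. Since $K/d$ is large, $\eta K_i/\lambda\ge2c_1d$. By (3) and $\lambda\le\ln K_i$, each residual bound in (G1) fails with probability at most $\exp(-\eta K_i/(2c_1\ln K_i))$. The number of entries of $P$ in $\Delta_i$ is binomial with mean at most $\eta K_i/2$. It exceeds $\eta K_i$ with probability at most $e^{-\eta K_i/6}$.

A sample $Q_g$ avoids $\Delta_i$ with probability $(1-K_i/|E|)^\nu\ge e^{-\eta K_i}$. Given this event, its entries are independent and uniform on $E\setminus\Delta_i$. By (3) with $v=1$, it then satisfies the residual bound in (G2) with probability at least $1/2$. Hence (G2) fails with probability at most $\exp(-\frac12\lfloor e^{2\eta K_i}\rfloor e^{-\eta K_i})$. All these failure probabilities are $O(K_i^{-2})$. ∎

**Sensitive edits and pools.** Fix the samples. Bad pairs receive delete-first routes. For a good pair, let $Q(i)$ be the first sample satisfying (G2), and define the *sensitive edits*
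$$M_i=\Delta_i\cap\big(P\cup W_P(s_i)\cup W_P(y_i)\big),\qquad |M_i|\le3\eta K_i\le a_i .$$
By (2), the other edits only enlarge the residual of either endpoint:
$$W_P(z\triangle J)=W_P(z)\sqcup J\qquad\big(z\in\{s_i,y_i\},\ J\subseteq\Delta_i\setminus M_i\big). \tag{4}$$

By a fixed rule, choose disjoint *pools* $H_i,T_i\subseteq\Delta_i\setminus M_i$, each of size $k_i$, as follows. The bound on $|M_i|$ leaves enough edits in every case.

- **(a)** If $|D_i|,|I_i|\ge K_i/4$, take $H_i\subseteq D_i$ and $T_i\subseteq I_i$.
- **(b)** If $|D_i|<K_i/4$, take both pools in $I_i$. Here $|y_i|-|s_i|>K_i/2$.
- **(c)** If $|I_i|<K_i/4$, take both pools in $D_i$. Here $|s_i|-|y_i|>K_i/2$.

An *end* is an endpoint graph together with its role as source or target. Each end assigns independent uniform *priorities* in $[0,1]$ to all edges, independently of the other ends. Pair $i$ orders $H_i$ by the priorities of its source end and $T_i$ by those of its target end. Thus pairs with a common target share their target priorities, as in min-wise sampling (Broder, 1997).

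**Algorithm 1 (Route of a good pair $i$).** Perform these six blocks in order.

1. The $a_i$ edits of $H_i$ with lowest priority, in increasing order.
2. The $a_i$ edits of $T_i$ with highest priority, in decreasing order.
3. All remaining edits outside $T_i\cup M_i$, deletions first.
4. The next $k_i-2a_i$ edits of $T_i$, in decreasing order.
5. The edits of $M_i\setminus W_{Q(i)}(s_i)$, followed by those of $M_i\cap W_{Q(i)}(s_i)$.
6. The last $a_i$ edits of $T_i$, in decreasing order.

Any remaining choices follow a fixed order on $E$.

**Lemma 2.4 (No spare capacity).** *Every state of route $i$ has at most $\max\{|s_i|,|y_i|\}$ edges.*

*Proof.* This is clear for delete-first routes, so let pair $i$ be good. During blocks 1 and 2, the size is at most $|s_i|$ in cases (a) and (c). In case (b) it is at most $|s_i|+2a_i\le|y_i|$.

Now read blocks 4–6 backwards from $y_i$. In cases (a) and (b), undoing block 6 removes $a_i$ edges, undoing block 5 adds at most $a_i$, and undoing block 4 only removes edges. So the size is at most $|y_i|$. In case (c) it is at most $|y_i|+k_i+a_i\le|s_i|$.

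Within block 3, the size is largest at the first or last state, and both have been bounded. ∎

**Visits and ranks.** A *visit* is a pair $(i,j)$, located at $x_{i,j}$. For a good pair, its *rank* is $\min\{j,K_i-j,a_i\}$. The visit is *inner* if $a_i<j<K_i-a_i$, and *outer* otherwise.

For a one-to-one pairing, all visits of good pairs are *active*. For other pairings, a visit of a good pair $i$ with rank $l$ is active if $l=0$ or if the $l$-th lowest priority in $T_i$ is at most $4(l+\lambda)/k_i$. Visits of bad pairs are never active.

In the next two lemmas, the samples are fixed and probabilities refer to the priorities. Neither bound depends on the number of pairs.

**Lemma 2.5 (Outer visits).** *Fix a state $x$, let $L=|W_P(x)|$, and let $l\ge1$. The probability that $x$ carries an active outer visit of rank $l$ is at most*
$$2\cdot4^{-l}\min\{1,\ 240(1+\sigma)L/K\}.$$

*Proof.* Suppose a good pair $h$ can have such a visit. Then $x=z\triangle J$, where $z\in\{s_h,y_h\}$ and $J$ is an $l$-subset of the corresponding pool. By (4), $J\subseteq W_P(x)$. Hence at most $2\binom Ll$ ends are possible.

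Also $L=|W_P(z)|+l$. By (G1) and (1),
$$L(1+\sigma/l)\le|W_P(z)|(1+\lambda)+l+\lambda\le 2\eta K_h+a_h+\eta K_h\le2a_h .$$
Every such pair therefore has
$$k_h\ge\kappa:=\max\{\lfloor K/5\rfloor,\ 50L(1+\sigma/l)\}.$$

Fix a possible end, which also fixes $J$. If it is a source end, or the pairing is one-to-one, it determines $h$. The set $J$ must then consist of the $l$ lowest-priority edits of the pool. This has probability $\binom{k_h}{l}^{-1}\le(l/\kappa)^l$.

In the remaining case, an active visit by *any* pair with this target requires all $l$ edges of $J$ to have target priority at most $4(l+\lambda)/\kappa$. In both cases the probability is at most $(4(l+\sigma)/\kappa)^l$.

Summing over ends and using $\binom Ll\le(eL/l)^l$ gives the bound $2\beta^l$, where
$$\beta=\frac{4eL(1+\sigma/l)}{\kappa}\le\min\Big\{\frac14,\ \frac{60(1+\sigma)L}{K}\Big\}.$$
The claim follows. ∎

**Lemma 2.6 (Inner visits).** *Fix a state $x$ and an integer $R\ge K$. The probability that $x$ carries an active inner visit of a route of length $R$ is at most $2^{-\lfloor R/500\rfloor}$.*

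*Proof.* Put $a=\lfloor R/500\rfloor$ and $k=\lfloor R/5\rfloor$. Consider such a visit by pair $h$, and write $Q=Q(h)$. By (G2) and (2), $|W_Q(x)|\le2R$. Let $x^-$ and $x^+$ be the states just before and just after block 5. Define a *witness* $(x',z)$, where $z$ is an end:

- up to the start of block 5, take $(x,s_h)$;
- after an edit in the first part of block 5, take $(x^-,s_h)$;
- after an edit in the second part of block 5, take $(x^+,y_h)$.

By (2), the first part of block 5 only adds elements to $W_Q$, and the second part only removes them. In all three cases,
$$x\triangle x'\subseteq W_Q(x),\qquad |x\triangle x'|\le3\eta R,\qquad x'\triangle z\subseteq\Delta_h\setminus M_h .$$
By (4), $W_P(x')=W_P(z)\sqcup(x'\triangle z)$. This set has at most $2R$ elements, and its subset $W_P(z)$ has at most $\eta R$.

The witness is therefore determined by the index of $Q$, the subset $x\triangle x'$ of $W_Q(x)$, the subset $W_P(z)$ of $W_P(x')$, and the role of $z$. A set of size at most $2R$ has at most $(2e/(3\eta))^{3\eta R}$ subsets of size at most $3\eta R$. So all witnesses lie in a list that does not depend on the priorities and has size at most
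$$2e^{2\eta R}\big(2e/(3\eta)\big)^{6\eta R}\le2e^{0.0008R}\le5^a .$$
It remains to show that each listed witness occurs with probability at most $10^{-a}$.

A source end determines $h$ and the position $j=|x\triangle s_h|$. If $j\le2a$, then $(x\triangle s_h)\cap H_h$ must consist of the $a$ lowest-priority edits of $H_h$. If $j>2a$, then $(x\triangle y_h)\cap T_h$ must have some size $b\in[a,k-a]$ and consist of the $b$ lowest-priority edits of $T_h$. Either event has probability at most $\binom ka^{-1}\le100^{-a}$.

For a target end, $x'\triangle z$ must consist of the $a$ lowest-priority edits of $T_h$. If the pairing is one-to-one, $h$ is determined and the same bound applies. Otherwise, activity forces these $a$ fixed edges to have target priorities at most $4(a+\lambda)/k\le0.08$, whichever pair is involved. This has probability at most $10^{-a}$. ∎

*Proof of Theorem 2.2.* Call a visit *lost* if it is inactive, or if its state carries an active visit with a different target whose rank is positive and at least its own. We show that route $i$ has $O((1+\sigma)d/K)$ lost visits in expectation. By Lemma 2.3, the event that pair $i$ is bad contributes $O(1/K)$. Fix samples for which it is good.

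*Inactive visits.* These arise only when $\sigma=\lambda$. Let $Z$ be binomial with $k_i$ trials and mean $4(l+\lambda)$. A visit of rank $l\ge1$ is inactive with probability
$$\mathbb P(Z<l)\le e^l\,\mathbb Ee^{-Z}\le e^{-l-2\lambda}.$$
There are two visits of each rank below $a_i$ and at most $K_i$ of rank $a_i$. The total is at most $2e^{-2\lambda}+K_ie^{-a_i}=O(d/K)$.

For the other losses, note that route $i$ depends only on the priorities of its two ends. Routes to other targets, and the activity of their visits, depend only on other ends. We may thus condition on route $i$ and apply Lemmas 2.5 and 2.6 to those routes at each of its states.

*Losses to outer visits.* By (4), the outer visit at distance $j\le a_i$ from $z\in\{s_i,y_i\}$ has $L=|W_P(z)|+j$. The outer visits of route $i$ therefore contribute at most
$$\frac{480(1+\sigma)}K\sum_{z\in\{s_i,y_i\}}\ \sum_{j\ge0}\ \sum_{l\ge\max(1,j)}4^{-l}\big(|W_P(z)|+j\big)
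=O\!\Big(\frac{1+\sigma}{K}\big(1+|W_P(s_i)|+|W_P(y_i)|\big)\Big).$$
Its inner visits contribute at most $K_i\sum_{l\ge a_i}2\cdot4^{-l}=O(1/K)$.

*Losses to inner visits.* A visit of rank $j$ can lose in this way only to a route of length $R\ge\max\{K,500j\}$. Summing Lemma 2.6 over $R$ gives probability at most $1000\cdot2^{-\max\{j,\lfloor K/500\rfloor\}}$. The sum over route $i$ is
$$O\big(K2^{-K/500}+K_i2^{-K_i/500}\big)=O(1/K).$$

Averaging over the samples with Lemma 2.3 proves the expectation bound. Hence some outcome satisfies
$$\sum_i p_i\,\#\{\text{lost visits of route }i\}=O\big((1+\sigma)d/K\big). \tag{5}$$

Fix this outcome. Let $\chi_0(x)$ be the target of a highest-ranked active nonterminal visit at $x$. Let $\chi_1(x)$ be the target of a highest-ranked active noninitial visit at $x$. Choose arbitrarily in case of ties or if there is no such visit.

Two nonterminal visits of rank zero cannot share a state, because sources are distinct. Two noninitial visits of rank zero at one state have the same target. It follows that every visit counted by $\Lambda_0$ or $\Lambda_1$ is lost. Lemma 2.1 and (5) give the error bound for all $B$, and Lemma 2.4 gives the size bound. ∎

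**Corollary 2.7 (Disjoint shortest paths).** *If the $2m$ endpoints of a $(d,K)$-pairing are distinct, then all but $O(md/K)$ of its pairs can be joined by pairwise vertex-disjoint shortest paths in $2^E$.*

*Proof.* We may again assume that $K/d$ is large. Take equal weights in (5) and keep the routes with no lost visit. If two kept routes shared a state, both visits would have rank zero, and two endpoints would coincide. ∎

### 2.4 Unrecoverable pairings

Our lower bounds force some routes through the targets of other pairs. All edits will be deletions, so every order is legal both without constraints and under any capacity that admits the endpoints.

Fix $r\ge0$ and a set $[n]$ of edges. A *two-level pairing* has two kinds of pairs, all of length $K$:

- A *passing pair* has $y\subset s\subseteq[n]$, with $|y|=r$ and $|s|=r+K$.
- Each $(r+1)$-set $z\subseteq[n]$ is the target of one *resting pair*. Its source consists of $z$ and $K$ private edges that occur in no other endpoint. All resting pairs have the same weight $p$.

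Given a schedule, let $f(z,y)$ be the total weight of passing routes whose last step is $z\to y$, and put $f(z)=\sum_yf(z,y)$. Write $\psi=1-\varepsilon_B=\mathbb P(N_B\ge K)$.

**Lemma 2.8 (Cost of the last step).** *Every schedule of a two-level pairing satisfies $\operatorname{Exc}_B(\gamma)\ge\psi^2\Sigma/4$, where*
$$\Sigma=\sum_z\Big[\min\{f(z),p\}+f(z)-\max_yf(z,y)\Big].$$

*Proof.* By equality of fluxes, the projection leaves $z$ by time $B$ with probability $\psi f(z)$. It can do so only once, since all edits are deletions. Every passing route through $z$ is there at position $K-1$. Hence a jump from $z$ goes to $y$ with probability $f(z,y)/f(z)$, regardless of the source and the time. The total success probability of the passing pairs is therefore at most $\psi\sum_z\max_yf(z,y)$. Their total weight is $\sum_zf(z)$, so they contribute at least
$$\psi\sum_z\big[f(z)-\max_yf(z,y)\big]$$
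to the excess.

Let $G(u)=\mathbb P(N_u\ge K)$. Then $G'(u)=\mathbb P(N_u=K-1)$ and $G+G'\le1$. Started from the resting source of $z$, the projection follows the prescribed route as long as a private edge remains. Its arrival time at $z$ thus has density $G'$. With $\phi=\min\{f(z),p\}/p$, the rate of leaving $z$ is
$$\frac{f(z)G'(u)}{f(z)G'(u)+pG(u)}\ge\frac{\phi G'(u)}{\phi G'(u)+G(u)}\ge\phi G'(u).$$
The probability of arriving and then leaving for good by time $B$ is at least
$$\int_0^BG'(v)\big(1-e^{-\phi(\psi-G(v))}\big)\,dv\ge\frac\phi2\int_0^BG'(v)\big(\psi-G(v)\big)\,dv=\frac{\phi\psi^2}4 .$$
Multiply by $p$, sum over $z$, and add the contribution of the passing pairs. ∎

**Theorem 2.9 (Both rates are optimal).** *Let $3\le d\le K$.*

1. *There is a one-to-one $(d,K)$-pairing with equal weights and distinct endpoints such that, for all $\gamma$ and $B$,*
$$\operatorname{Exc}_B(\gamma)\ge\frac{(1-\varepsilon_B)^2}{32}\,\frac dK .$$
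*Every family of disjoint routes for it omits at least a $d/(8K)$ fraction of the pairs.*

2. *There is a $(d,K)$-pairing such that, for all $\gamma$ and $B$,*
$$\operatorname{Exc}_B(\gamma)\ge\frac{(1-\varepsilon_B)^2}{128}\,\frac dK\ln\frac{eK}d .$$

*Proof.* Take $r=\lfloor(d-3)/2\rfloor$, so that $2r+3\le d$ and $d/4\le r+1\le d$.

*Part 1.* Let $n=K+2r$. Inclusion defines a regular bipartite graph between the $r$-subsets and the $(n-r)$-subsets of $[n]$. Use a perfect matching of this graph as the passing pairs. Give every pair weight $p=1/\binom{n+1}{r+1}$.

A private edge belongs to only one endpoint, so it lies in no shattered set of size two or more. On a $(2r+3)$-subset of $[n]$, every endpoint has at most $r+1$ or at least $r+3$ edges. Thus the VC dimension is at most $2r+2\le d$.

Each $f(z,y)$ is $0$ or $p$, so the term of $\Sigma$ at $z$ equals $f(z)$. Therefore
$$\Sigma=p\binom nr=\frac{r+1}{n+1}\ge\frac d{8K},$$
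and Lemma 2.8 applies. Every route visits an $(r+1)$-subset of $[n]$, so a disjoint family has at most $\binom n{r+1}$ routes. It omits at least the fraction $(r+1)/(n+1)$.

*Part 2.* We use a random set system, in the spirit of the $\varepsilon$-net lower bound of Komlós, Pach and Woeginger (1992). Keep $r$ and $K$ fixed and let $n\to\infty$. In this part, implied constants may depend on $r$ and $K$.

For each $r$-set $y$, draw $\lceil n^{5/4}\rceil$ independent uniform $K$-subsets $D$ of $[n]\setminus y$, and form the passing pairs $(y\cup D,y)$. Divide weight $1/2$ equally among the passing pairs and weight $1/2$ equally among the resting pairs. We claim that, with probability tending to one:

- **(i)** any two passing sources share at most $2r+2$ edges;
- **(ii)** for all $y$ and all $A\subseteq[n]\setminus y$, the fraction of the draws for $y$ that miss $A$ is at least $\big(1-\frac{|A|}{n-r}\big)^K-\frac1{4K}$.

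For (i), there are $O(n^{2r-c+5/2})$ pairs of draws $(y,D),(y',D')$ with $|y\cap y'|=c$. Any further common edge lies in $D\cap y'$ or in $D'\cap(y\cup D)$. Exposing $D$ and then $D'$ shows that there are at least $2r+3-c$ such edges with probability $O(n^{-(2r+3-c)})$. A union bound gives failure probability $O(n^{-1/2})$.

For (ii), one draw misses $A$ with probability at least $(1-|A|/(n-r))^K-O(1/n)$. By Hoeffding's inequality, a fixed $(y,A)$ fails with probability $\exp(-\Omega(n^{5/4}))$. There are at most $n^r2^n$ choices.

Fix an outcome satisfying (i) and (ii). Passing sources have at least $2r+3$ edges, so (i) makes them distinct. A target or a resting source shares at most $r+1$ edges with any other endpoint. Thus all distinct endpoints share at most $2r+2$ edges. Shattering $2r+4$ edges would require two distinct endpoints that share $2r+3$ of them. The VC dimension is therefore at most $2r+3\le d$.

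Now fix a schedule. Call $z$ *heavy* if $f(z)\ge p$, and let $\rho$ be the fraction of $(r+1)$-sets that are heavy. Assign each heavy $z$ to one $y$ that maximizes $f(z,y)$. Let $A_y$ be the set of edges $e$ such that $y\cup\{e\}$ is assigned to $y$. The average of $|A_y|/(n-r)$ over $y$ is
$$\frac{\rho\binom n{r+1}}{(n-r)\binom nr}=\frac\rho{r+1}.$$

Each heavy $z$ contributes to $\Sigma$ the amount $p$, plus the weight of all passing routes through $z$ whose target differs from the assigned one. Every other $z$ contributes at least the weight of all passing routes through it. In particular, $\Sigma$ counts each passing pair $(y\cup D,y)$ with $D\cap A_y=\varnothing$. By (ii) and Jensen's inequality,
$$\Sigma\ge\frac12\Big[\rho+\Big(1-\frac\rho{r+1}\Big)^K-\frac1{4K}\Big].$$

Put $b=K/(r+1)\ge1$. If $\rho\ge1/2$, the first two terms in the bracket sum to at least $1/2\ge\ln(eb)/(2b)$. If $\rho<1/2$, they sum to at least
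$$\rho+e^{-2b\rho}\ge\frac{1+\ln(2b)}{2b}\ge\frac{\ln(eb)}{2b},$$
where the first inequality follows by minimizing over $\rho$. Since $1/(4K)\le\ln(eb)/(4b)$,
$$\Sigma\ge\frac{\ln(eb)}{8b}\ge\frac d{32K}\ln\frac{eK}d .$$
Lemma 2.8 completes the proof. ∎

## 3 Examples

We ran no experiments. The following examples show where the guarantee applies.

**Temporal windows.** Li et al. use observed windows of temporal networks as endpoints. Suppose each edge has at most $b$ timestamps and each endpoint is the set of edges seen in some time interval. On any $q$ edges, such graphs have at most $(bq+1)^2$ traces. Shattering requires $2^q\le(bq+1)^2$, so the VC dimension is $O(\log(2b))$. A one-to-one pairing of such graphs at distance at least $K$ therefore has a schedule with excess $O(\log(2b)/K)$, however many windows are used.

**Random orders and degree bounds.** Take $m$ equally weighted pairs $s_i=\{e_i\}$ and $y_i=\{e_i'\}\cup R$, where $|R|=K-2$ and all named edges are distinct. The endpoints have VC dimension one. For $K=2$, this is the capacity example of Li et al.

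Suppose a fraction $\alpha$ of the routes delete $e_i$ before inserting $e_i'$. Each such route inserts $e_i'$ at a state $x\subseteq R$, and the projection can insert that edge nowhere else. If $n_x$ routes visit $x$, they all do so at position $|x|+1$. The projection leaves $x$ with probability at most $n_x/m$, and then inserts the edge belonging to its own source with probability at most $1/n_x$. These pairs thus have total success probability at most $2^{K-2}/m$, and
$$\operatorname{Exc}_B(\gamma)\ge\alpha(1-\varepsilon_B)-2^{K-2}/m .$$

Uniformly random orders have $\mathbb E\alpha=1/2$. For any $K$, their expected excess is at least $(1-\varepsilon_B)/2-o(1)$ as $m\to\infty$, so they cannot replace Algorithm 1.

Now let all $e_i$ and $e_i'$ meet at one vertex, let $R$ be a matching on other vertices, and require maximum degree one. Every legal schedule then has $\alpha=1$. Thus Theorem 2.2 covers every edge capacity but does not extend to degree bounds.

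**Learned students.** Li et al. (Appendix C) show that a student with clock-averaged action KL error $\mathfrak E_\theta$ has paired error at most that of the projection plus $\sqrt{B\mathfrak E_\theta/2}$. For our schedule this gives
$$D^\theta_{\rm pair}\le\varepsilon_B+O\!\Big(\frac dK\ln\frac{eK}d\Big)+\sqrt{B\mathfrak E_\theta/2},$$
and the logarithm disappears for one-to-one pairings.

## 4 Conclusion

For $3\le d\le K$, the worst-case excess paired error under the best edit order is $\Theta(d/K)$ for one-to-one pairings and $\Theta\big(\frac dK\log\frac{eK}d\big)$ in general, provided the clock floor stays bounded away from one. The number of pairs does not enter, and tight edge capacities leave both rates unchanged.

The upper bound is an existence result with large constants. Its construction may inspect a number of samples exponential in $K_i$, and it gives no guarantee on unseen pairs. It remains open whether the same rates can be attained by an efficient scheduler, or by schedules whose pooled action law is easy to learn.

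## AI Use Statement

This paper was written by an AI system. Its proofs have not been machine-checked or independently refereed.
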